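\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{defin}{Definition}

\begin{document}

\title{\bf A Short Proof of Split Convergence for Knowledge Distillation Decision Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A decision tree distilled from a black-box model is a credible explanation only if its splits settle down as the pseudo-data grow. The main theorem of Lu and Lee states that the greedy split converges in probability to the unique optimal split, at rate $O(n^{-1})$. We give a short, self-contained proof of convergence. The pseudo-data define a step function that approaches the teacher in $L^1$, so the triangle inequality controls all candidate splits at once. The theorem cannot be proved exactly as printed, because it is false in two respects. For a continuous covariate the rate fails even for polynomial teachers, and under the stated entropy criterion convergence itself can fail. We give counterexamples to both claims. We then prove entropy convergence whenever the optimal split reduces impurity, and every other convergence claim with no added hypothesis. The rate $O(n^{-1})$ is proved for categorical covariates, for regression teachers that are step functions, and in further cases under an explicit local condition.
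\end{abstract}

\section{Introduction}\label{sec:intro}

Knowledge distillation explains a black-box teacher by fitting a transparent student to inputs that the teacher has labelled. When the student is a decision tree, the explanation consists of its splits, and these should not depend much on which inputs were drawn. \cite{zhou} approached this requirement through sequential tests for the Gini index. \cite{lulee} introduced the knowledge distillation decision tree (KDDT) and stated a general theorem, in the form of their Lemma 1 and Theorems 1--4. It says that, under uniform sampling, the greedy split converges in probability to the optimal split whenever the latter is unique, and that the rate is $O(n^{-1})$.

Convergence of split points has been studied in several related settings. \cite{hartigan} expressed the best two-group split of a univariate sample through the quantile function and proved consistency and asymptotic normality. \cite{buhlmann} and \cite{banerjee} obtained cube-root asymptotics for smooth regression functions observed with noise. \cite{ishwaran} proved convergence of the least-squares split to a unique optimum. \cite{swaminathan} treated a gradient search over a trimmed range of splits. The standard route to consistency combines a uniform law of large numbers for the loss with an argmin theorem \citep[Section 5.2]{vdv}. The uniform law must be checked for each criterion, and splits near the ends of the range need care because the loss divides by the size of a child.

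In this paper we use the fact that pseudo-data carry no noise. If $f$ is the teacher and $Q_n$ is the sample quantile function, then the empirical loss is \emph{exactly} the population loss of the teacher $f\circ Q_n$. Uniformity over splits is then the triangle inequality, and the argument ends with the classical compactness step that goes back to \cite{wald}. The proof needs no empirical process theory, no trimming and no uniform convergence of the loss. It serves regression and classification together, for Lebesgue measurable teachers. The quantile representation is itself classical, and convergence of random Riemann sums to a Lebesgue integral is due to Takahashi \citep[see][]{nisio}. Our contribution is to reduce the theorem to these elementary facts, which we prove in the form needed, and to correct the parts of the theorem that are false.

Section \ref{sec:TSS} sets out the definitions, the idea of the proof and the status of each claim. Section \ref{sec:ex} gives the counterexamples, and Section \ref{sec:Dis} is a discussion. Appendix \ref{apdxA} contains the complete proof of convergence and of the categorical rates. Appendix \ref{apdxB} proves the corrected rate for a continuous covariate.

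\section{Tree Structure Stability}\label{sec:TSS}

\subsection{Prerequisites}\label{sec:prereq}

As in \cite{lulee}, we study one split of a univariate teacher $y=f(x)$. A continuous covariate is rescaled to $[0,1]$.

\medskip\noindent(1) Pseudo-data

Let $U_1,U_2,\dots$ be independent and uniform on $(0,1)$. Write $x_1<\dots<x_{n-1}$ for the first $n-1$ of them in increasing order, and put $x_0=0$ and $x_n=1$. The pseudo-data are the pairs $(x_i,f(x_i))$. They carry either
\[
\text{\emph{equal weights} } w_i=\frac1{n+1},\qquad\text{or}\qquad
\text{\emph{spacing weights} } w_0=0,\quad w_i=x_i-x_{i-1}.
\]
Lu and Lee state their Theorems 1 and 2 for the ordinary stump, which has equal weights. Their Lemma 1 and their proofs use spacing weights. Our results hold for both unless we say otherwise.

\medskip\noindent(2) Splitting criteria

A criterion consists of integrable functions $h^l,h^r:[0,1]\to\mathbb R^C$ and a real function $g$. The domain $\mathcal K\subseteq\mathbb R^C$ of $g$ contains all the integrals and sums to which $g$ is applied. The loss of a split at $x\in[0,1]$ is
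\begin{equation}\label{loss}
L(x)=g(z^l(x))+g(z^r(x)),\qquad z^l(x)=\int_0^x h^l,\quad z^r(x)=\int_x^1 h^r .
\end{equation}
We write $z=(z^l,z^r)$. In the two main examples, $h^l=h^r=h$ and $g(0)=0$.
\begin{itemize}
\item Regression. The sum of squared errors (SSE) is given by
\begin{equation}\label{sse}
h=(1,f,f^2),\qquad g(m)=m_3-m_2^2/m_1,\qquad
\mathcal K=\{0\}\cup\{m_1>0,\ m_2^2\le m_1m_3\}.
\end{equation}
\item Classification. Here $h$ is the vector of class indicators of $f$, $\mathcal K=[0,\infty)^C$, and $|m|=\sum_c m_c$. Let $S_q(p)=(\sum_c p_c^q-1)/(1-q)$ be the Tsallis entropy, with $S_1$ the Shannon entropy. We consider
\begin{equation}\label{ent}
g(m)=S_q(m/|m|)\quad(\text{\emph{plain}}),\qquad
g(m)=|m|\,S_q(m/|m|)\quad(\text{\emph{scaled}}).
\end{equation}
Lu and Lee use the plain form, and the scaled form is the usual one \citep{breiman}. They write $q\in\mathbb R$ but require $g$ to be continuous. We therefore take $q>0$, the range in which $S_q$ is finite, continuous and nonconstant on the simplex. There it is also nonnegative and concave.
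\end{itemize}

\noindent(3) Split search algorithm

The greedy split is $x_s^n=x_k$, where $k\in\{1,\dots,n-1\}$ minimizes
\begin{equation}\label{greedy}
g\Big(\sum_{i\le k}w_ih^l(x_i)\Big)+g\Big(\sum_{i>k}w_ih^r(x_i)\Big).
\end{equation}
Ties are broken by any measurable rule.

\subsection{Split convergence}\label{sec:SC}

\begin{defin}[Optimal split and split convergence]
An optimal split $x_s$ is a minimizer of $L$. The greedy split converges if $x_s^n\overset{p}{\to}x_s$. It has rate $O(n^{-1})$ if $n(x_s^n-x_s)$ is bounded in probability.
\end{defin}

The proof rests on one construction.

\begin{defin}[Step teacher]
Put $t_{-1}=0$ and $t_i=w_0+\dots+w_i$. Let $Q_n(t)=x_i$ on the $i$-th \emph{step} $(t_{i-1},t_i]$. The step teacher is $f\circ Q_n$. We write $z_n$ and $L_n$ for the quantities in \eqref{loss} with $h^l\circ Q_n$ and $h^r\circ Q_n$ in place of $h^l$ and $h^r$.
\end{defin}

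The $i$-th step has length $w_i$, so \eqref{greedy} equals $L_n(t_k)$. Thus the greedy search picks a minimizer $u_n$ of $L_n$ among $t_1,\dots,t_{n-1}$ and returns $x_s^n=Q_n(u_n)$. By the triangle inequality,
\begin{equation}\label{key}
\sup_{0\le u\le1}|z_n(u)-z(u)|\ \le\ \varepsilon_n:=\|h^l\circ Q_n-h^l\|_1+\|h^r\circ Q_n-h^r\|_1 .
\end{equation}
Lemma \ref{lem:step} shows that $\varepsilon_n\to0$. Lemma \ref{lem:main} deduces convergence, and it contains the convergence assertion of Lemma 1 in \cite{lulee}. Our Theorems \ref{th1}--\ref{th4} are numbered to match theirs. Table \ref{tab} gives the status of each claim.

\begin{table}[ht]
\centering\small
\caption{\small Status of the claims of \cite{lulee}, by variable type.}\label{tab}
\medskip
\begin{tabular}{|l|l|l|p{3.6cm}|p{3.6cm}|}\hline
Covariate & Response & Result & Convergence & Rate $O(n^{-1})$\\\hline\hline
Continuous & General $g$ & Lemma \ref{lem:main} & Proved & False in general\\\hline
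Continuous & Continuous & Theorem \ref{th1} & Proved, with node values & False in general; corrected in Theorem \ref{th5}\\\hline
Continuous & Categorical & Theorem \ref{th2} & False in general; proved if $x_s$ reduces impurity & False in general; corrected in Theorem \ref{th5}\\\hline
Categorical & Continuous & Theorem \ref{th3} & Proved & Proved\\\hline
Categorical & Categorical & Theorem \ref{th4} & Proved & Proved\\\hline
\end{tabular}
\end{table}

\section{Counterexamples}\label{sec:ex}

The rate argument in \cite{lulee} compares the greedy split with the sample point nearest to $x_s$, which is within $O_p(n^{-1})$ of $x_s$. The greedy split has the smaller empirical loss, but this does not make it comparably close to $x_s$. Each teacher below satisfies the hypotheses of their theorem. For symmetry we work on $[-1,1]$, with weights summing to $2$.

\subsection{Example for the Rate with Equal Weights}\label{ex1}

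Take SSE and $f(t)=t$, which is the setting of \cite{hartigan}. Then $L(x)=(1+3x^2)/6$, so $x_s=0$. Suppose that $x_s^n=x_k=O_p(n^{-1})$. Then also $x_{k+1}=O_p(n^{-1})$, and $2\le k\le n-2$ with probability tending to one. For such $k$ the child means satisfy the condition of \cite{lloyd},
\[
x_k\le(\bar y_l+\bar y_r)/2\le x_{k+1}.
\]
Otherwise, moving $x_k$ or $x_{k+1}$ to the other child would lower the SSE even with the means held fixed. Hence $\bar y_l+\bar y_r=O_p(n^{-1})$.

Only $O_p(1)$ sample points lie between $0$ and $x_k$. So $\bar y_l$ and $\bar y_r$ are within $O_p(n^{-1})$ of the averages of the negative draws and of the positive draws. Given the signs, these are independent averages of about $n/2$ uniform variables, with means $\mp1/2$ and variance $1/12$. Therefore $\sqrt n(\bar y_l+\bar y_r)\to N(0,1/3)$ in distribution, a contradiction.

\subsection{Example for the Rate with Spacing Weights}\label{ex2}

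Take SSE and $f(t)=t+2t^3$. For any teacher with mean $\bar f$, the SSE at $u$ is a constant minus $2R(u)^2$, where $R(u)=(1-u^2)^{-1/2}\int_u^1(f-\bar f)$. For a nondecreasing teacher, $R\ge0$. In our case
\[
R(u)^2=(1-u^2)(1+u^2/2)^2=1-\tfrac34u^4-\tfrac14u^6,
\]
so $x_s=0$ is the unique optimal split. Put $e=f\circ Q_n-f\ge0$ and $\bar e=\frac12\int_{-1}^1e$. The step teacher is nondecreasing, so the greedy split maximizes
\[
R_n(u)=R(u)+(1-u^2)^{-1/2}\int_u^1(e-\bar e)
\]
over the interior sample points.

Here $Q_n(t)-t$ is the distance from $t$ to the next sample point. For distinct $s,t\in(-1,1)$, the variables $n(Q_n(s)-s)$ and $n(Q_n(t)-t)$ converge to independent exponentials of mean $2$. Their moments of each order are bounded uniformly in $s,t,n$. Hence $nE\,e(t)\to2f'(t)$ and $n^2E[e(s)e(t)]\to4f'(s)f'(t)$ boundedly, which gives $n\bar e\to\int_{-1}^1f'=6$ in $L^2$.

Let $r=n^{-1/2}$. Since $f'(0)=1$ and $E[Q_n(t)-t]\le2/n$, Taylor's formula gives $E\,e(t)\le(2+o(1))/n$ uniformly on $[0,r]$. By Markov's inequality, $\int_0^re\le4r/n$ with probability at least $1/2-o(1)$.

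Now suppose that $u=x_s^n=O_p(n^{-1})$, and compare $u$ with the sample point $v=Q_n(r)=r+O_p(n^{-1})$. The integral of $e$ over a fixed interval of length $M/n$ has mean $O(M/n^2)$. Consequently
\[
R_n(v)-R_n(u)=(v-u)\bar e-\int_u^ve+O_p(n^{-2})=r\bar e-\int_0^re+O_p(n^{-2}).
\]
With probability at least $1/2-o(1)$, the right side exceeds $n^{-3/2}$. This contradicts the choice of $u$.

The example also refutes the rate in Lemma 1 of \cite{lulee}. Since $|f|\le3$, the same losses arise from $g(m)=\min_{|\beta|\le3}(m_3-2\beta m_2+\beta^2m_1)$, which is continuous on all of $\mathbb R^3$.

\subsection{Example for Convergence under Plain Entropy}\label{ex3}

Let $B(x)$ be the distance from $x$ to the set $\{\pm(1-2^{-j}):j\ge1\}$. Take the two-class teacher $f=B'\in\{-1,1\}$, with $f=1$ where $B'$ does not exist. It has countably many discontinuities, so it is Riemann integrable. For $q=2$, a node on which $f$ has mean $\mu$ has impurity $(1-\mu^2)/2$. Since $B(\pm1)=0$, the parent has impurity $1/2$, and
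\[
L(x)=1-\frac12\Big(\frac{B(x)}{1+x}\Big)^2-\frac12\Big(\frac{B(x)}{1-x}\Big)^2,\qquad |x|<1 .
\]
We have $B(x)=1/2-|x|$ for $|x|\le1/2$, and $B(x)\le(1-|x|)/3$ otherwise. So $B(x)<(1-|x|)/2$ for $0<|x|<1$, and $x_s=0$ is the unique minimizer on $(-1,1)$. Its loss is $3/4$, which exceeds the impurity of the parent. By Theorem \ref{th2}(c), the greedy split does not converge to $x_s$ under either weighting. The cause is that cutting off a single point gives a pure child. Preference for such end cuts is a known feature of splitting rules \citep{breiman,ishwaran}.

\section{Discussion}\label{sec:Dis}

Split convergence is a continuity property: a unique optimal split moves little when the teacher moves little in $L^1$. Sampling enters only to show that the step teacher is such a perturbation. A rate requires more, because uniqueness says nothing about how sharp the minimum is. For a regression teacher that is a step function, however, uniqueness forces a corner in the loss, and Theorem \ref{th5} gives the claimed rate for the split. This covers the marginal of a regression forest, as well as the step function on which Lu and Lee tested their theory.

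The conditions of Theorem \ref{th5} are sufficient, and we do not claim that they are necessary. For plain entropy we leave open the borderline case in which the optimal loss equals the impurity of the parent. Like the theorems of \cite{lulee} for a continuous covariate, ours concern exact evaluations of a univariate teacher. If other covariates are sampled instead of integrated out, they act as noise, and the theory of \cite{banerjee} becomes the relevant comparison.

\appendix

\section{Theorems and Proofs}\label{apdxA}

\begin{lemma}\label{lem:step}
(a) $\delta_n:=\sup_{0<t\le1}|Q_n(t)-t|\to0$ almost surely.

(b) If $h:[0,1]\to\mathbb R^C$ is Lebesgue integrable, then $\|h\circ Q_n-h\|_1\overset{p}{\to}0$. If $h$ is Riemann integrable, the convergence is almost sure.
\end{lemma}

\begin{proof}
(a) Let $W_n(x)$ be the total weight of the points in $[0,x]$. For each fixed $x$, $W_n(x)\to x$ almost surely. For equal weights this is the strong law of large numbers. For spacing weights it holds because $W_n(x)$ is the last sample point in $[0,x]$. Now $Q_n$ vanishes on $(0,W_n(0)]$ and maps $(W_n(\frac{j-1}N),W_n(\frac jN)]$ into $(\frac{j-1}N,\frac jN]$ for $j=1,\dots,N$. So $\limsup\delta_n\le1/N$ for every $N$.

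(b) A Riemann integrable function is bounded and almost everywhere continuous, so this case follows from (a) and bounded convergence.

In general, write $h=\psi+\varphi$, with $\psi$ continuous, $\varphi(0)=\varphi(1)=0$ and $\|\varphi\|_1<\eta$. Given $U_j=t$, the weight of that point has mean $1/(n+1)$ or $\int_0^t(1-s)^{n-2}\,ds$, and both are at most $1/(n-1)$. Summing over the $n-1$ draws gives
\[
E\|\varphi\circ Q_n\|_1=E\sum_iw_i|\varphi(x_i)|\le\|\varphi\|_1 .
\]
Also $E\|\psi\circ Q_n-\psi\|_1\to0$, by the first case and bounded convergence. Hence $\limsup E\|h\circ Q_n-h\|_1\le2\eta$ for every $\eta>0$.
\end{proof}

\begin{lemma}\label{lem:main}
Let $x_s\in(0,1)$ be the unique minimizer of $L$ on $[0,1]$. Let $g$ be continuous on $\mathcal K$ or, more generally, lower semicontinuous on $\mathcal K$ and continuous at $z^l(x_s)$ and $z^r(x_s)$. Then
\[
x_s^n\overset{p}{\to}x_s\qquad\text{and}\qquad z_n(u_n)\overset{p}{\to}z(x_s).
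\]
If $h^l$ and $h^r$ are Riemann integrable, the convergence is almost sure.
\end{lemma}

\begin{proof}
Fix an outcome for which $\delta_n\to0$ and $\varepsilon_n\to0$. Every step has length at most $2\delta_n$, so there are candidates $v_n\in\{t_1,\dots,t_{n-1}\}$ with $v_n\to x_s$. Suppose that $u_n\to u\in[0,1]$ along a subsequence. By \eqref{key} and the continuity of $z$, we have $z_n(u_n)\to z(u)$ and $z_n(v_n)\to z(x_s)$ along it. Hence
\[
L(u)\le\liminf L_n(u_n)\le\lim L_n(v_n)=L(x_s),
\]
and so $u=x_s$. By compactness, $u_n\to x_s$. Therefore $x_s^n=Q_n(u_n)\to x_s$ and $z_n(u_n)\to z(x_s)$.

With Lemma \ref{lem:step}, this proves the almost sure statement. In general, every subsequence has a further subsequence along which $\varepsilon_n\to0$ almost surely. The argument applies along that subsequence, which gives convergence in probability.
\end{proof}

In the next theorem square integrability is no restriction, since without it the SSE of every split is infinite.

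\begin{thm}[Convergence of a continuous split under SSE]\label{th1}
Let $f$ be square integrable, and let $x_s$ be the unique minimizer of the SSE on $(0,1)$. Then $x_s^n\overset{p}{\to}x_s$, and the two fitted node values converge in probability to the means of $f$ on $[0,x_s]$ and $[x_s,1]$. If $f$ is Riemann integrable, the convergence is almost sure.
\end{thm}

\begin{proof}
The function $g$ in \eqref{sse} is continuous on $\mathcal K$, including at $0$, because $0\le g(m)\le m_3$. Each child is fitted at least as well by its own mean as by the overall mean. So, for any other $x\in(0,1)$, we have $L(x_s)<L(x)\le L(0)=L(1)$. Lemma \ref{lem:main} applies. The node values are the ratios $m_2/m_1$ of the two vectors in $z_n(u_n)$, so they converge too.
\end{proof}

\begin{thm}[Convergence of a continuous split under Tsallis entropy]\label{th2}
Let $f$ be a measurable classifier with class proportions $\bar p=\int_0^1h$. Let $x_s$ be the unique minimizer of $L$ on $(0,1)$.

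(a) For scaled entropy, $x_s^n\overset{p}{\to}x_s$.

(b) For plain entropy, $x_s^n\overset{p}{\to}x_s$ if $L(x_s)<S_q(\bar p)$.

(c) For plain entropy, $x_s^n$ does not converge in probability to $x_s$ if $L(x_s)>S_q(\bar p)$.
\end{thm}

\begin{proof}
Both functions in \eqref{ent} are continuous away from $0$. They are lower semicontinuous at $0$, because $g\ge0=g(0)$. For both, $L(0)=L(1)=S_q(\bar p)$. So Lemma \ref{lem:main} gives (b). It also gives (a), since for scaled entropy the concavity of $S_q$ yields $L(x_s)<L(x)\le S_q(\bar p)$ for any other $x\in(0,1)$.

For (c), the last candidate has a one-point right child, so $L_n(u_n)\le L_n(t_{n-1})\overset{p}{\to}S_q(\bar p)$ by \eqref{key}. If $x_s^n\overset{p}{\to}x_s$, then $u_n\overset{p}{\to}x_s$ and $L_n(u_n)\overset{p}{\to}L(x_s)$. This forces $L(x_s)\le S_q(\bar p)$.
\end{proof}

For a categorical covariate, the pseudo-data are $n$ independent copies of $(X,Y)$, with $X$ uniform on $\{1,\dots,C_x\}$ and $C_x\ge2$. Candidate $k$ separates $X=k$ from $X\ne k$. With $h$ now a function of the response, its loss is
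\[
L(k)=g\big(E[h(Y)I(X=k)]\big)+g\big(E[h(Y)I(X\ne k)]\big).
\]
The greedy split minimizes the same expression, with the same $g$, after expectations are replaced by sample means.

\begin{thm}[Convergence of a categorical split under squared error]\label{th3}
Let $Y$ be bounded and $h(Y)=(1,Y,Y^2)$. Let $g$ be the SSE in \eqref{sse}, or the mean squared error obtained by dividing it by $m_1$. If $L$ has a unique minimizer $x_s$, then $P(x_s^n\ne x_s)=O(n^{-1})$. In particular, the split converges with rate $O(n^{-1})$.
\end{thm}

\begin{proof}
Finitely many expectations occur, and $g$ is continuous at each of them. So there is $\eta>0$ such that $x_s^n=x_s$ whenever every sample mean is within $\eta$ of its expectation. By Chebyshev's inequality, this fails with probability $O(n^{-1})$.
\end{proof}

\begin{thm}[Convergence of a categorical split under Tsallis entropy]\label{th4}
Let $Y$ take finitely many values, and let $h(Y)$ be its vector of class indicators. Let $g$ be either function in \eqref{ent}, or the unnormalized form $g(m)=S_q(m)$ displayed in Theorem 4 of \cite{lulee}. If $L$ has a unique minimizer $x_s$, then $P(x_s^n\ne x_s)=O(n^{-1})$.
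\end{thm}

\begin{proof}
The expectation vectors are nonzero, so $g$ is continuous at each of them and the proof of Theorem \ref{th3} applies. (It also applies for $q\le0$ when all their coordinates are positive.)
\end{proof}

\section{Supplementary Results on the Rate}\label{apdxB}

The proof below uses the first-order condition for a split \citep[see, e.g.,][]{klusowski}. The concavity argument in part (b) is the one behind the boundary point theorem of \cite{fayyad}. ``With high probability'' means with probability tending to one.

\begin{thm}[Rate of a continuous split]\label{th5}
Assume the hypotheses of Theorem \ref{th1}, \ref{th2}(a) or \ref{th2}(b). The greedy split has rate $O(n^{-1})$ in each of the following cases.

(a) The teacher has finite one-sided limits at $x_s$, and $L'_-(x_s)<0<L'_+(x_s)$, with infinite slopes allowed. For a classifier, the first condition means that $f$ is constant on each side near $x_s$.

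(b) The teacher is a step function with finitely many pieces, and the criterion is SSE or scaled entropy.

(c) The teacher is Lipschitz, the criterion is SSE with spacing weights, and $(x-x_s)L'(x)\ge\kappa(x-x_s)^2$ near $x_s$ for some $\kappa>0$.

In cases (a) and (b), $n(x_s-x_s^n)$ converges in distribution to a standard exponential. In all three cases, if the criterion is SSE with spacing weights and $f$ has bounded variation, the node values also have error $O_p(n^{-1})$.
\end{thm}

\begin{proof}
Write $x_s^n=x_k$. We already know that $x_{k-1}$, $x_k$ and $x_{k+1}$ tend to $x_s$ in probability. So, with high probability, $k-1$ and $k+1$ are also candidates.

Let $D(y,m)$ be the derivative of $g$ at $m$ as mass is added at the response $y$. In the interior of the $i$-th step,
\begin{equation}\label{slope}
L_n'(u)=D\big(f(x_i),z_n^l(u)\big)-D\big(f(x_i),z_n^r(u)\big).
\end{equation}
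For SSE, $D(y,m)=(y-m_2/m_1)^2$. For plain entropy and class $c$, with $p=m/|m|$,
\[
D(c,m)=\frac{q}{|m|}\cdot\frac{\sum_jp_j^q-p_c^{q-1}}{q-1},
\]
which is read as $(-\log p_c-S_1(p))/|m|$ when $q=1$. For scaled entropy, multiply this by $|m|$ and add $S_q(p)$. In each case $D$ is continuous for $m\ne0$, with values in $(-\infty,\infty]$. It can be infinite only for a class that is absent from the node.

(a) Formula \eqref{slope}, with $f(u)$ and $z(u)$ in place of $f(x_i)$ and $z_n(u)$, gives $L'(u)$ for almost every $u$ near $x_s$. Integrating and letting $u\to x_s$, we get
\[
L'_\pm(x_s)=D\big(f(x_s\pm),z^l(x_s)\big)-D\big(f(x_s\pm),z^r(x_s)\big).
\]
At most one of the two terms is infinite, because the class $f(x_s-)$ occurs in the left child and $f(x_s+)$ occurs in the right child.

By the continuity of $D$, \eqref{key} and Lemma \ref{lem:step}, there is $\rho>0$ for which the following holds with high probability. The function $L_n$ strictly decreases on every step with $x_s-\rho<x_i<x_s$, and strictly increases on every step with $x_s<x_i<x_s+\rho$. If $x_k>x_s$, then candidate $k-1$ is better than $k$. If $x_{k+1}<x_s$, then candidate $k+1$ is better. Hence $x_k<x_s<x_{k+1}$ with high probability, and for $s\ge0$,
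\[
P\big(n(x_s-x_s^n)>s\big)=(1-s/n)^{n-1}+o(1)\to e^{-s}.
\]

(b) Here $g$ is concave. The SSE is a minimum of linear functions of $m$, and the scaled entropy is the perspective of $S_q$. For small $\rho$, the map $z$ is affine on $[x_s,x_s+\rho]$, so $L$ is concave there. By uniqueness,
\[
L'_+(x_s)\ge\big(L(x_s+\rho)-L(x_s)\big)/\rho>0 .
\]
In the same way $L'_-(x_s)<0$, so (a) applies.

(c) First let $f$ be any teacher of finite total variation $V$, and put $\gamma_n=\|f\circ Q_n-f\|_1$. With spacing weights, $Q_n(t)$ has the law of $\min(t+T,1)$, where $P(T>s)=(1-s)^{n-1}$ and $ET=1/n$. Since $\int_0^1|f(\min(t+s,1))-f(t)|\,dt\le sV$, we obtain
\begin{equation}\label{bv}
E\gamma_n\le V/n .
\end{equation}

Now let $f$ be Lipschitz. By \eqref{slope}, $|L_n'-L'|=O(w_i+\gamma_n)$ on the $i$-th step, uniformly near $x_s$. Suppose that $x_k>x_s$. Since $L_n(x_k)\le L_n(x_{k-1})$, some $u\in(x_{k-1},x_k)$ has $L_n'(u)\le0$. Then either $u\le x_s$, or $\kappa(u-x_s)\le L'(u)=O(w_k+\gamma_n)$. The case $x_k<x_s$ is symmetric, using step $k+1$. So there is a constant $K$ such that, with high probability,
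\[
|x_k-x_s|\le K\max(w_k,w_{k+1},\gamma_n).
\]
Consider the draws whose distance $s$ from $x_s$ exceeds $M/n$ and which have an adjacent gap of length at least $s/K$. Their expected number is at most
\[
4(n-1)\int_{M/n}^\infty e^{-(n-2)s/K}\,ds\ \longrightarrow\ 4Ke^{-M/K}.
\]
With \eqref{bv} and Markov's inequality, this gives
\[
\limsup_{n\to\infty} P\big(n|x_k-x_s|>M\big)\le4Ke^{-M/K}+KV/M,
\]
which tends to $0$ as $M\to\infty$.

Finally, with spacing weights $u_n=x_s^n$. So for bounded $f$ the node values have error $O(|x_s^n-x_s|+\gamma_n)$ once $x_s^n$ is near $x_s$. The last assertion follows from \eqref{bv}.
\end{proof}

\end{document}
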